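# MEMORIZATION AND CUMULATIVE LOSS: A SQUARE-ROOT LAW AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samples that a network learns slowly are often the ones it memorizes, which makes Cumulative Sample Loss (CSL) a useful proxy for leave-one-out memorization. Existing theory bounds learning time linearly by memorization, with additive terms proportional to the length of training. We prove two-sided bounds that hold along every run of SGD on a smooth network with cross-entropy loss. For linear models and wide networks, CSL and learning time are bounded by the square root of cumulative memorization, with an optimal constant for CSL. At the last iterate we find a sharp threshold. In logistic regression, the margin a sample gains from being in the training set is guaranteed to be proportional to its CSL exactly when a leverage score, its *isolation*, exceeds 1/2. Below this value, training on a sample can lower its own margin. For general smooth networks our bounds lose a factor exponential in a curvature budget, and we show that such a loss is unavoidable.

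## 1 INTRODUCTION

The memorization score of Feldman (2020) measures how the prediction on a sample changes when that sample is left out of training. Estimating it requires many training runs (Feldman & Zhang, 2020), so proxies that can be read from one run are attractive. Anonymous proposed CSL and Cumulative Sample Gradient (CSG) for this purpose. Their main result, Theorem 4.1, bounds the learning time $T_i$ of a sample in a run of $T$ iterations. With confidence $1-\delta$,

$$\mathbb E[T_i]-\hat T_{ref}\le \frac{TL}{\mathbb E[\ell(w_0)]}\Big(\mathrm{mem}(i)+\frac{2\beta}{L}+\frac{2\sigma_l}{L\sqrt\delta}\Big).\tag{1}$$

Here $L$ bounds the loss, $\beta$ is a stability constant, $\sigma_l$ measures the spread of sample losses, and $\hat T_{ref}$ is the learning time of a reference sample. Their Theorem 4.4 is a companion linear bound on CSL.

Bound (1) allows a sample with zero memorization to take a constant fraction of training to learn. Its proof replaces the sample's loss by the average loss, and assumes that including a sample never raises that sample's loss. It is also one-sided, so it does not establish the linear relation seen in experiments.

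We compare the training run directly with the leave-one-out run. Let Mem be their cumulative loss difference on the sample, Peak their largest margin difference, and Gap their final margin difference. For logistic regression our results read

$$\tfrac{\lambda}{2}\mathrm{CSL}^2-\bar\eta\,\mathrm{CSL}\ \le\ \mathrm{Mem}\ \le\ e^{\mathrm{CSL}}-1-\mathrm{CSL},$$

$$\tfrac\lambda2\mathrm{CSL}-\bar\eta\le \mathrm{Peak}\le\mathrm{CSL},\qquad (2\lambda-1)\,\mathrm{CSL}\le\mathrm{Gap}\le\mathrm{CSL},$$

where $\lambda\in[0,1]$ is the sample's isolation and $\bar\eta$ is its largest step size. The horizon does not appear explicitly. Our contributions are:

- We prove a square-root law for CSL, CSG and learning time. It needs no stability constant, loss variance or reference sample.
- We prove two-sided linear bounds between CSL and margin memorization, and derive two-sided bounds on Feldman's score.
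- We establish these results for multiclass, nonconvex networks. On tangent-separable data, polylogarithmic width recovers the constants of the linear case.
- We show that the square-root law, the threshold $1/2$ and the exponential dependence on curvature cannot be improved.

The lower bounds on memorization and the matching constructions are the new part. The upper bounds follow from known stability arguments.

## 2 NOTATION AND BACKGROUND

**Notation.** The dataset has $m$ samples $(x_j,y_j)$ and $K\ge2$ classes. The index $i$ denotes the sample under study. At weights $w$, let $u_{jk}(w)$ be the logit of class $y_j$ minus the logit of class $k$ on $x_j$. Sample $j$ is correctly classified when its margin $u_j=\min_{k\ne y_j}u_{jk}$ is positive. Its cross-entropy, class probabilities and soft error are

$$\ell_j=\log\sum_k e^{-u_{jk}},\qquad p_{jk}=e^{-u_{jk}-\ell_j},\qquad a_j=1-p_{jy_j}=1-e^{-\ell_j}.$$

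**SGD and the Leave-One-Out Run.** Fix step sizes $\eta_{tj}\ge0$ with $\sum_j\eta_{tj}\le\theta<1$, and put $c=2(1-\theta)$. Starting from $v_0=w_0$, for $0\le t<T$ let

$$w_{t+1}=w_t-\sum_j\eta_{tj}\nabla\ell_j(w_t),\qquad v_{t+1}=v_t-\sum_{j\ne i}\eta_{tj}\nabla\ell_j(v_t).\tag{2}$$

This covers arbitrary batch sizes, batch orders and schedules. As in Hara et al. (2019) and Schliserman & Koren (2022), leaving out a sample means dropping its terms from the updates. Statements without a probability or expectation hold for every realization of the initialization and batches.

**$\kappa$-Smooth Network.** Throughout, on a convex set $W$ containing both runs, each $\nabla u_{jk}$ has norm at most $1$ and is $\kappa$-Lipschitz. The bound $1$ is a normalization, obtained by rescaling weights and step sizes. Linear models have $\kappa=0$.

**Memorization.** Feldman's score is $\mathrm{mem}(i)=\big|\Pr[u_i(w_T)>0]-\Pr[u_i(v_T)>0]\big|$.

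**CSG and Learning Time.** Following Anonymous, $\mathrm{CSG}=\sum_{t<T}\|\nabla_x\ell_i(w_t)\|^2$, where the gradient is with respect to the input. Given $\tau>0$, the learning time $T_i$ is the least $n\in\{1,\dots,T\}$ with $\frac1n\sum_{t<n}\|\nabla_x\ell_i(w_t)\|^2\le\tau$, or $T$ if there is none.

## 3 RELATED WORK

Jiang et al. (2021) studied learning-speed proxies empirically, including cumulative confidence, and Pruthi et al. (2020) estimated self-influence from accumulated gradients. Three works develop the theory of CSL and CSG, all using a randomly stopped iterate. Ravikumar et al. (2025) bound memorization by CSL plus a stability term. Ravikumar et al. (2026) bound CSG by memorization and by learning time. Chakrabartty et al. (2026) bound CSL per iteration linearly by membership-inference advantage, up to additive stability, generalization and bias terms. We know of no earlier square-root law or last-iterate threshold for these proxies.

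Stability analyses bound the distance between the two runs from above (Hardt et al., 2016). Schliserman & Koren (2022) bound it by the deleted sample's cumulative loss for convex self-bounded losses, and Taheri & Thrampoulidis (2023) treat two-layer networks. Our upper bounds adapt their argument. Other work approximates deletion by unrolling SGD (Hara et al., 2019; Wang et al., 2024) or follows the dynamics of the sample-averaged loss difference (Yang & Chaudhari, 2025).

For exact minimizers, leave-one-out effects are described by leverage and Newton steps (Pregibon, 1981; Rubinstein & Hopkins, 2025), or by dual coefficients and spans (Jaakkola & Haussler, 1999; Vapnik & Chapelle, 2000). In our bounds CSL plays the role of a dual coefficient, and isolation that of a squared span. Adding a sample cannot raise its loss at an exact minimizer. At an iterate of gradient descent it can, which is why a threshold appears.

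Our proofs combine the energy inequality for monotone flows (Brézis, 1973) with a test-vector argument like that of Novikoff (1962). One construction uses the classical device of slowly rotating projections, which Evron et al. (2022) also use to study forgetting.

## 4 LEARNING DYNAMICS AND MEMORIZATION

### 4.1 Proxies and Measures of Memorization

We accumulate the bounded loss $a_i$, weighted by step size:

$$\mathrm{CSL}=\sum_{t<T}\eta_{ti}a_i(w_t),\qquad V=\sum_{t<T}\big(\eta_{ti}a_i(w_t)\big)^2\le\bar\eta\,\mathrm{CSL},\qquad \bar\eta=\max_t\eta_{ti}.$$

If the cross-entropy is at most $L$ along the run, then $a_i\le\ell_i\le(1+L)a_i$. The two choices of loss then give the same CSL within a factor $1+L$. The term $V$ is a discretization error.

We measure memorization cumulatively, at its peak, and at the end:

$$\mathrm{Mem}_n=\sum_{t<n}\eta_{ti}\big[\ell_i(v_t)-\ell_i(w_t)\big],\qquad \mathrm{Mem}=\mathrm{Mem}_T,$$

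$$\mathrm{Peak}=\max_{t\le T,\ k\ne y_i}\big[u_{ik}(w_t)-u_{ik}(v_t)\big],\qquad \mathrm{Gap}=u_i(w_T)-u_i(v_T).$$

The proof of (1) also measures memorization by a loss difference.

Two quantities determine how well CSL tracks these measures. The first is the *curvature budget* $\rho=\kappa B$, where

$$B=\mathrm{CSL}+\sum_{j\ne i}B_j,\qquad B_j=\sum_{t<T}\eta_{tj}\max\{a_j(w_t),a_j(v_t)\}.$$

The second measures how hard it is for other samples to stand in for sample $i$. Define

$$\omega_j(q)=\sup_{w\in W,\,k}|\langle q,\nabla u_{jk}(w)\rangle|,\qquad |q|^2=\|q\|^2+\frac1c\sum_{j\ne i}B_j\,\omega_j(q)^2,\qquad |x|_*=\sup_{q\ne0}\frac{\langle q,x\rangle}{|q|}.$$

With $\mathcal G=\{\nabla u_{ik}(w):w\in W,\ k\ne y_i\}$, the *isolation* and *pair isolation* are

$$\lambda=\inf_{x\in\operatorname{conv}\mathcal G}|x|_*^2,\qquad \lambda'=\inf_{x,x'\in\mathcal G}\Big|\frac{x+x'}2\Big|_*^2.$$

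Since $|x|_*\le\|x\|$, we have $0\le\lambda\le\lambda'\le1$. For logistic regression, absorb the labels into the features so that $u_j(w)=\langle x_j,w\rangle$. Then both quantities equal a ridge leverage score:

$$\lambda=\lambda'=x_i^\top\Big(I+\frac1c\sum_{j\ne i}B_jx_jx_j^\top\Big)^{-1}x_i.$$

These definitions involve both runs. Proposition 4.5 bounds $\lambda$ and $\rho$ without retraining.

### 4.2 Theoretical Analysis

#### 4.2.1 Memorization Bounds CSL and Learning Time

**Theorem 4.1 (Square-root law).** *For every dataset, sample and run,*

$$\tfrac12\big(\lambda-2(e^{2\rho}-1)\big)\mathrm{CSL}^2-V\ \le\ \mathrm{Mem}\ \le\ \int_0^{\mathrm{CSL}}\big(\exp(e^\rho s)-1\big)\,ds.$$

**Sketch of Proof.** The updates contributed by sample $i$ either remain in $w_T-v_T$ or are cancelled by changes in the other gradients. Both outcomes require an energy quadratic in CSL. Up to the stated errors, Mem bounds that energy. See Appendix B.1.

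**Corollary 4.2 (Memorization bounds learning time).** *Let batches of size $b$ be drawn uniformly and independently of the past, with $\eta_{tj}=\eta/b$ on the batch and $\eta<1$. Suppose $\lambda-2(e^{2\rho}-1)\ge\lambda_0>0$ and $\|\nabla_xu_{ik}(w_t)\|\le G$ almost surely. Let $\mathrm{mem}_\ell=|\mathbb E[\ell_i(v_t)-\ell_i(w_t)]|$, with $t$ independent and uniform in $\{0,\dots,T-1\}$. Then*

$$\frac{\tau}{G^2}\big(\mathbb E[T_i]-1\big)\le\frac{\mathbb E[\mathrm{CSG}]}{G^2}\le\mathbb E\sum_{t<T}a_i(w_t)\le\frac{2m}{b\lambda_0}+\sqrt{\frac{2mT\,\mathrm{mem}_\ell}{\eta\lambda_0}}.$$

**Interpreting Theory.** The product $T\cdot\mathrm{mem}$ in (1) now appears under a square root. The additive term is $2/\lambda_0$ epochs, in place of a fixed fraction of training. For a linear model and a sample outside the span of the others, $\lambda_0$ is independent of $T$. The corollary is proved in Appendix B.2.

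The next result is linear in CSL and does not require $\rho$ to be small.

**Theorem 4.3 (CSL is equivalent to peak memorization).** *Let $C_\rho=2(2e^\rho-1)^2$. For every dataset, sample and run,*

$$\frac{\lambda}{C_\rho}\mathrm{CSL}-\bar\eta\le\mathrm{Peak}\le e^\rho\,\mathrm{CSL},\qquad \max_{0\le n\le T}\mathrm{Mem}_n\ge\frac\lambda{C_\rho}\mathrm{CSL}^2-V.$$

**Sketch of Proof.** We treat nonconvexity as multiplicative growth of the energy, then sum by parts. See Appendix B.3.

**Interpreting Theory.** Large CSL forces the sample's logits to depend on its own presence at some time during training. Whether that dependence survives to the end is a separate question.

#### 4.2.2 Memorization at the Last Iterate

**Theorem 4.4 (CSL bounds final memorization from both sides).** *Let $c_-=2\lambda'-e^\rho$ and $c_+=e^\rho$. For every dataset, sample and run,*

$$c_-\,\mathrm{CSL}\le\mathrm{Gap}\le c_+\,\mathrm{CSL}.\tag{3}$$

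*If $c_-\ge0$ almost surely, then*

$$\Pr\big[0<u_i(w_T)\le c_-\mathrm{CSL}\big]\le\mathrm{mem}(i)\le\Pr\big[0<u_i(w_T)\le c_+\mathrm{CSL}\big].\tag{4}$$

*If almost surely $c_-\ge c_0>0$, $B\le B_0$ and $u_i(w_T)>0$, then*

$$\mathbb E[\mathrm{CSL}]\le \mathbb E[u_i(w_T)]/c_0+B_0\,\mathrm{mem}(i).\tag{5}$$

**Sketch of Proof.** Later steps transport each update of sample $i$ by a product of contractions, which may rotate it. Isolation limits the rotation. See Appendix B.4.

**Interpreting Theory.** Above the threshold, a fitted sample is memorized if its CSL is large relative to its final margin, and is not memorized if that ratio is small. Inequality (5) is a linear bound in Feldman's own score, with the total loss $B_0$ as its coefficient.

The theorem also gives a cosine similarity guarantee. If (3) holds for all samples with common constants $0<c_-\le c_+$, the vectors of CSL and Gap values have cosine at least $2\sqrt{c_-c_+}/(c_-+c_+)$. To see this, sum $(\mathrm{Gap}-c_-\mathrm{CSL})(c_+\mathrm{CSL}-\mathrm{Gap})\ge0$ over samples and apply the AM–GM inequality.

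#### 4.2.3 Isolation and the Curvature Budget

**Proposition 4.5 (Bounds without retraining).**

*(a) Suppose moving the weights along $q$ raises logit $y_i$ at unit rate on every input and fixes the other logits, as a trainable output bias does. Then $\lambda\ge1/(\|q\|^2+B/c)$.*

*(b) In a linear model with $\|x_j\|\le1$, let $\nu$ be the squared distance from $x_i$ to the span of the other features. Then $\lambda=\lambda'\ge\nu$ for logistic regression. For $K$ classes with logits $wx/\sqrt2$, we have $\lambda\ge\nu/2$ and $\lambda'\ge3\nu/4$.*

*(c) Suppose $u_{jk}(w_0)\ge-U$ and $\langle e,\nabla u_{jk}(w_0)\rangle\ge\gamma>0$ for all $j$ and $k\ne y_j$, where $U\ge0$ and $\|e\|=1$. Put $r=(U+1+\log KT)/\gamma$. Suppose the network is $\kappa$-smooth on the ball $W$ of radius $3r$ about $w_0$, with $\kappa r^2\le1/2$. Then both runs stay in $W$, and*

$$B\le4r^2,\qquad \rho\le4\kappa r^2,\qquad \lambda\ge\frac{(\sqrt{\nu_0}-3\kappa r)_+^2}{1+36\kappa^2r^4/c}.$$

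*Here $\nu_0$ is the squared distance from $\operatorname{conv}\{\nabla u_{ik}(w_0):k\ne y_i\}$ to $\operatorname{span}\{\nabla u_{jk}(w_0):j\ne i\}$. The same bound holds for $\lambda'$, with pairwise midpoints in place of the convex hull.*

The proof is in Appendix C. The bound on $B$ follows the method of Ji & Telgarsky (2020) and Taheri & Thrampoulidis (2023).

**Interpreting Theory.** Part (a) gives positive isolation even for duplicated samples. For logistic regression with uniformly random unit features in dimension $d>m$, the distance $\nu$ concentrates at $1-m/d$. The threshold is then met for arbitrary labels when $m$ is large and $d\ge(2+\varepsilon)m$. A two-layer network $N^{-1/2}\sum_{l\le N}\pm\varphi(\langle w_l,x\rangle)$ with $\|x\|\le1$ and $|\varphi'|,|\varphi''|\le1$ has $\kappa\le N^{-1/2}$. Under (c), width $N\gg r^4$ therefore makes the curvature corrections vanish, and $B_0$ in (5) grows only as $\log^2T$.

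**Remark on Assumptions.** Our hypotheses differ from those of (1), so we do not claim to derive (1) as stated. We require cross-entropy and a bounded step size. We do not require bounded loss, stability, random data or a Polyak–Łojasiewicz condition. Momentum and nonsmooth activations are not covered. We do not claim that $\rho$ is small for practical deep networks, and Theorem 5.3 shows what can happen when it is large.

**Key Theory Takeaways.** For small $\rho$: (1) CSL and learning time are bounded by the square root of cumulative memorization. (2) CSL is comparable to peak memorization at every positive isolation. (3) It is comparable to final memorization when pair isolation exceeds $1/2$.

## 5 TIGHTNESS OF THE THEORY

We test the bounds with explicit constructions. All use binary labels and full-batch gradient descent with a constant step size.

### 5.1 The Square-Root Law

**Theorem 5.1 (Both sides of Theorem 4.1 are attained).** *For every $A_0>0$ there are sequences of logistic regression problems with $\lambda\to1$, $V\to0$ and $\mathrm{CSL}\to A_0$, along which $\mathrm{Mem}\to A_0^2/2$. There are also such sequences along which $\mathrm{Mem}\to e^{A_0}-1-A_0$.*

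**Sketch of Proof.** In the first sequence, the other samples abruptly make sample $i$ easy. In the second, they never help it. See Appendix D.1.

**Takeaways.** Neither the exponent nor the constant in the square-root law can be improved.

### 5.2 The Last-Iterate Threshold

**Theorem 5.2 (Exact range of final memorization).** *Fix $\lambda_0\in(0,1)$. Consider separable logistic regression problems started at $w_0=0$, with $\|x_i\|=1$ and $\lambda\ge\lambda_0$. The closure of the set of attained ratios $\mathrm{Gap}/\mathrm{CSL}$ is exactly $[2\lambda_0-1,\,1]$.*

**Sketch of Proof.** Sample $i$ makes almost all of its updates early. Pairs of samples with smaller and smaller norms then become active one after another. Each pair projects the shared part of those updates onto a slightly rotated line, until that part is reversed. See Appendix D.2.

**Takeaways.** A positive multiple of CSL bounds Gap from below on this whole class if and only if $\lambda_0>1/2$. For $\lambda_0<1/2$, including a sample can raise its final loss, even in a convex, separable problem.

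### 5.3 The Curvature Budget

**Theorem 5.3 (Exponential dependence is necessary).** *There are $1$-smooth models with two weights, two samples and arbitrarily large $\rho$ for which $\lambda\ge1/4$, $\mathrm{CSL}\ge1$ and $\mathrm{Peak}+\bar\eta\le e^{-\rho/100}$.*

**Sketch of Proof.** An exponentially small update from sample $i$ dislodges the weights from an unstable stationary point. The resulting motion makes sample $i$ hard. See Appendix D.3.

**Takeaways.** The factor $C_\rho$ cannot be replaced by a subexponential function of $\rho$.

## 6 CONCLUSION

Cumulative loss controls memorization from both sides along each SGD run, with constants set by isolation and the curvature budget. The relation is a square-root law for cumulative memorization and a linear law for peak memorization. At the last iterate, the linear law has a sharp threshold at isolation $1/2$. It remains open whether these bounds extend to momentum, and whether averaging over random data removes the threshold.

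## REFERENCES

Anonymous. Memorization and the orders of loss: A learning dynamics perspective. Double-blind submission.

H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

A. Chakrabartty, D. Ravikumar, et al. Learning dynamics reveal adversarial distance and membership risk. arXiv:2612.39494, 2026.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

V. Feldman and C. Zhang. What neural networks memorize and why: Discovering the long tail via influence estimation. *NeurIPS*, 2020.

S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

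T. Jaakkola and D. Haussler. Probabilistic kernel regression models. *AISTATS*, 1999.

Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

Z. Jiang, C. Zhang, K. Talwar, and M. Mozer. Characterizing structural regularities of labeled data in overparameterized models. *ICML*, 2021.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

D. Pregibon. Logistic regression diagnostics. *Annals of Statistics*, 1981.

G. Pruthi, F. Liu, S. Kale, and M. Sundararajan. Estimating training data influence by tracing gradient descent. *NeurIPS*, 2020.

D. Ravikumar, E. Soufleri, A. Hashemi, and K. Roy. Towards memorization estimation: Fast, formal and free. *ICML*, 2025.

D. Ravikumar, E. Soufleri, A. Hashemi, and K. Roy. Memorization through the lens of sample gradients. *ICLR*, 2026.

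I. Rubinstein and S. Hopkins. On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572, 2025.

M. Schliserman and T. Koren. Stability vs implicit bias of gradient methods on separable data and beyond. *COLT*, 2022.

H. Taheri and C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. arXiv:2302.09235, 2023.

V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.

J. T. Wang, D. Song, J. Zou, P. Mittal, and R. Jia. Capturing the temporal dependence of training data influence. arXiv:2412.09538, 2024.

R. Yang and P. Chaudhari. The dynamics of generalization in deep learning. arXiv:2504.16450, 2025.

# APPENDIX

## A RELATING THE TWO RUNS

Write

$$\delta_t=w_t-v_t,\quad \alpha_t=\eta_{ti}a_i(w_t),\quad A_t=\sum_{s<t}\alpha_s,\quad A=A_T=\mathrm{CSL},\quad g_t=-\eta_{ti}\nabla\ell_i(w_t).$$

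If $A=0$, the runs coincide and the pathwise bounds are trivial, so assume $A>0$. Since $u_{jy_j}\equiv0$,

$$-\nabla\ell_j=\sum_{k\ne y_j}p_{jk}\nabla u_{jk},\qquad\|\nabla\ell_j\|\le a_j,\qquad g_t\in\alpha_t\operatorname{conv}\mathcal G.\tag{6}$$

Put $\bar a_{tj}=\max\{a_j(w_t),a_j(v_t)\}$, $\rho_t=\kappa\sum_{j\ne i}\eta_{tj}\bar a_{tj}$ and $\rho'=\sum_t\rho_t$. Then $\rho=\rho'+\kappa A$.

**Lemma A.1 (Difference recursion).** *There are symmetric matrices $0\preceq H_t\preceq\theta I$ and vectors $\xi_t$ such that, for all $q$,*

$$\delta_{t+1}=(I-H_t)\delta_t+g_t+\xi_t,\qquad\|\xi_t\|\le\rho_t\|\delta_t\|,\qquad\sum_tq^\top H_tq\le\sum_{j\ne i}B_j\omega_j(q)^2.\tag{7}$$

**Proof.** Fix $t$ and $j\ne i$, and suppress these indices. Let $J_k=\int_0^1\nabla u_k(v+s\delta)\,ds$. Then $J_y=0$ and $\langle J_k,\delta\rangle=u_k(w)-u_k(v)$. Also, $J_k$ is within $\kappa\|\delta\|/2$ of both $\nabla u_k(w)$ and $\nabla u_k(v)$. By (6),

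$$\Big\|\nabla\ell(w)-\nabla\ell(v)+\sum_k\big(p_k(w)-p_k(v)\big)J_k\Big\|\le\kappa\bar a\|\delta\|.$$

Let $p^s$ be the class probabilities for the margin vector $(1-s)u(v)+su(w)$. The convex function $\Psi(u)=\log\sum_ke^{-u_k}$ has gradient $-p$ and Hessian $\operatorname{diag}(p)-pp^\top$. Hence

$$-\sum_k\big(p_k(w)-p_k(v)\big)J_k=H_{tj}\delta,\qquad H_{tj}=\int_0^1\operatorname{Cov}_{k\sim p^s}(J_k)\,ds\succeq0.$$

Convexity of $\Psi$ gives $1-p^s_y\le\bar a$. Bounding the variance by the second moment and using $J_y=0$ yields $q^\top H_{tj}q\le\bar a\,\omega_j(q)^2\le\|q\|^2$. Set $H_t=\sum_{j\ne i}\eta_{tj}H_{tj}$ and subtract the updates in (2). ∎

Define $R_0=0$ and $R_{t+1}=(1+\rho_t)R_t+\alpha_t$. Induction using (7) gives

$$\|\delta_t\|\le R_t,\qquad A_t\le R_t\le e^{\rho'}A_t,\qquad\sum_t\|\xi_t\|\le R_T-A\le(e^\rho-1)A.\tag{8}$$

**Lemma A.2 (Cancellation costs energy).** *For any vectors $z,z_0,\dots,z_{T-1}$,*

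$$\Big|z+\sum_tH_tz_t\Big|_*^2\le\|z\|^2+c\sum_tz_t^\top H_tz_t.$$

**Proof.** By Cauchy–Schwarz,

$$\Big\langle q,z+\sum_tH_tz_t\Big\rangle^2\le\Big(\|q\|^2+\frac1c\sum_tq^\top H_tq\Big)\Big(\|z\|^2+c\sum_tz_t^\top H_tz_t\Big).$$

The first factor is at most $|q|^2$ by (7). ∎

Define the energy $E_t=\|\delta_t\|^2+c\sum_{s<t}\delta_s^\top H_s\delta_s$. Summing (7) gives

$$\sum_tg_t=\delta_T+\sum_tH_t\delta_t-\sum_t\xi_t.$$

The left side lies in $A\operatorname{conv}\mathcal G$. Lemma A.2 therefore implies

$$\sqrt\lambda\,A\le\sqrt{E_T}+\sum_t\|\xi_t\|.\tag{9}$$

Next put $\Delta_{tk}=u_{ik}(w_t)-u_{ik}(v_t)$ and $d_t=\eta_{ti}\sum_kp_{ik}(w_t)\Delta_{tk}$. From the definition of $p_{ik}$,

$$\ell_i(v_t)-\ell_i(w_t)=\log\sum_kp_{ik}(w_t)e^{\Delta_{tk}}.\tag{10}$$

Jensen's inequality and $\Delta_{ty_i}=0$ give, respectively,

$$d_t\le\eta_{ti}\big[\ell_i(v_t)-\ell_i(w_t)\big],\qquad d_t\le\alpha_t\,\mathrm{Peak}.\tag{11}$$

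**Lemma A.3 (One-step energy bound).** *Let $\tilde\delta_t=(I-H_t)\delta_t+g_t$ and $\tilde E_t=\|\tilde\delta_t\|^2+c\sum_{s\le t}\delta_s^\top H_s\delta_s$. Then*

$$\tilde E_t\le E_t+2(d_t+\alpha_t^2)+\kappa\alpha_t\|\delta_t\|^2,\tag{12}$$

$$E_{t+1}\le\tilde E_t+2\rho_t\|\tilde\delta_t\|\|\delta_t\|+\rho_t^2\|\delta_t\|^2.\tag{13}$$

**Proof.** Expand

$$\|\tilde\delta_t\|^2=\|\delta_t\|^2-2\delta_t^\top H_t\delta_t+2\langle g_t,\delta_t\rangle+\|g_t-H_t\delta_t\|^2.$$

The last term is at most $2\alpha_t^2+2\theta\,\delta_t^\top H_t\delta_t$. Smoothness gives $\langle\nabla u_{ik}(w_t),\delta_t\rangle\le\Delta_{tk}+\kappa\|\delta_t\|^2/2$, so $\langle g_t,\delta_t\rangle\le d_t+\kappa\alpha_t\|\delta_t\|^2/2$. This proves (12). Inequality (13) follows from $\delta_{t+1}=\tilde\delta_t+\xi_t$. ∎

## B LEARNING DYNAMICS

### B.1 Cumulative Memorization

**Proof of Theorem 4.1.** We have $\|\tilde\delta_t\|\le R_t+\alpha_t$. The last two terms of (13) thus total at most

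$$R_{t+1}^2-(R_t+\alpha_t)^2\le(R_{t+1}^2-R_t^2)-(A_{t+1}^2-A_t^2),$$

where we used $R_t\ge A_t$. Sum (12) and (13) over $t$, and apply (11) and (8):

$$E_T\le2(\mathrm{Mem}+V)+(1+\kappa A)R_T^2-A^2\le2(\mathrm{Mem}+V)+(e^{2\rho}-1)A^2.$$

In the other direction, (8), (9) and $\lambda\le1$ give

$$E_T\ge\big(\sqrt\lambda-(e^\rho-1)\big)_+^2A^2\ge\big(\lambda-2(e^\rho-1)\big)A^2.$$

The lower bound follows because $2(e^\rho-1)\le e^{2\rho}-1$.

For the upper bound, $\Delta_{tk}\le\|\delta_t\|\le e^\rho A_t$. Identity (10) and $\log(1+z)\le z$ then give

$$\mathrm{Mem}\le\sum_t\alpha_t\big(\exp(e^\rho A_t)-1\big).$$

This is a left Riemann sum of an increasing function on $[0,A]$, so it is at most the integral. ∎

### B.2 Learning Time

**Proof of Corollary 4.2.** Let $C=\mathbb E\sum_ta_i(w_t)$. The step size $\eta_{ti}$ has mean $\eta/m$ and is independent of $(w_t,v_t)$. Hence $\mathbb EA=\eta C/m$ and $\mathbb E\,\mathrm{Mem}\le\eta T\,\mathrm{mem}_\ell/m$. Theorem 4.1, Jensen's inequality and $V\le\eta A/b$ yield

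$$\lambda_0C^2\le\frac{2mT}\eta\mathrm{mem}_\ell+\frac{2m}bC.$$

Solving this quadratic inequality gives the last claimed bound. The input-gradient version of (6) gives $\|\nabla_x\ell_i\|^2\le G^2a_i^2\le G^2a_i$, which is the middle bound. If $T_i>1$, the learning condition fails at $n=T_i-1$. Thus $(T_i-1)\tau\le\mathrm{CSG}$ in all cases. ∎

### B.3 Peak Memorization

**Proof of Theorem 4.3.** Put $\hat\rho_t=\rho_t+\kappa\alpha_t$, so that $\sum_t\hat\rho_t=\rho$. Apply $2\|\tilde\delta_t\|\|\delta_t\|\le\tilde E_t+E_t$ in (13), and then use (12):

$$E_{t+1}\le(1+\rho_t)(\tilde E_t+\rho_tE_t)\le(1+\hat\rho_t)\big[(1+\hat\rho_t)E_t+2(d_t+\alpha_t^2)\big].$$

Enlarging the outer factor is valid because $\tilde E_t+\rho_tE_t\ge0$. Unrolling gives

$$E_n\le2\sum_{t<n}\mu_t(d_t+\alpha_t^2),\qquad\mu_t=(1+\hat\rho_t)\prod_{t<s<n}(1+\hat\rho_s)^2.$$

Let $D=\max_{0\le n\le T}\sum_{t<n}(d_t+\alpha_t^2)\ge0$. The weights $\mu_t$ are positive and nonincreasing, so summation by parts gives

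$$E_n\le2\mu_0D\le2D\exp\Big(2\sum_{s<n}\hat\rho_s\Big).$$

Insert this and $\|\xi_t\|\le\hat\rho_t\sqrt{E_t}$ into (9):

$$\sqrt\lambda\,A\le\sqrt{2D}\Big(e^\rho+\sum_t\hat\rho_te^{\sum_{s<t}\hat\rho_s}\Big)\le\sqrt{2D}\,(2e^\rho-1).$$

So $D\ge\lambda A^2/C_\rho$. By (11), $D\le A(\mathrm{Peak}+\bar\eta)$ and $D\le\max_n\mathrm{Mem}_n+V$. This proves both lower bounds. The upper bound follows from (8). ∎

### B.4 Final Memorization

**Proof of Theorem 4.4.** Let $\Phi_t=(I-H_{T-1})\cdots(I-H_{t+1})$, with $\Phi_{T-1}=I$. Then $\|\Phi_t\|\le1$ and $\delta_T=\sum_t\Phi_t(g_t+\xi_t)$.

Fix $t$ and $x,x'\in\mathcal G$. Set $z_{t+1}=x$ and $z_{s+1}=(I-H_s)z_s$, so that $z_T=\Phi_tx$. Each step decreases the squared norm by at least $(2-\theta)z_s^\top H_sz_s$. Since $2-\theta\ge c$,

$$\|z_T\|^2+c\sum_{t<s<T}z_s^\top H_sz_s\le1.$$

Moreover $x+x'=(z_T+x')+\sum_{t<s<T}H_sz_s$. Lemma A.2 gives

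$$4\lambda'\le|x+x'|_*^2\le\|z_T+x'\|^2+c\sum_{t<s<T}z_s^\top H_sz_s\le2+2\langle x',\Phi_tx\rangle.$$

Thus $\langle x',\Phi_tx\rangle\ge2\lambda'-1$. By bilinearity this extends to all $x,x'$ in the closed convex hull of $\mathcal G$.

For $k\ne y_i$ we have $\Delta_{Tk}=\langle J,\delta_T\rangle$, where $J=\int_0^1\nabla u_{ik}(v_T+s\delta_T)\,ds$ lies in that hull. By (6) and (8),

$$(2\lambda'-1)A-(e^\rho-1)A\le\Delta_{Tk}\le e^\rho A.$$

Since Gap lies between the least and greatest of these $\Delta_{Tk}$, (3) follows.

If $c_-\ge0$, then $u_i(v_T)>0$ implies $u_i(w_T)>0$. Therefore $\mathrm{mem}(i)=\Pr[0<u_i(w_T)\le\mathrm{Gap}]$, which gives (4). For (5), use $A\le B_0$ on this event and $c_0A\le\mathrm{Gap}<u_i(w_T)$ on its complement. ∎

## C ISOLATION AND THE CURVATURE BUDGET

**Proof of Proposition 4.5.**

(a) Every $x\in\operatorname{conv}\mathcal G$ has $\langle q,x\rangle=1$, and $\omega_j(q)\le1$ for all $j$.

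(b) Let $x^\perp$ be the component of $x_i$ orthogonal to the other features, and assume it is nonzero. In the binary case, $q=x^\perp$ has $\omega_j(q)=0$ for $j\ne i$, so $|x_i|_*^2\ge\nu$. With $K$ classes, elements of $\operatorname{conv}\mathcal G$ have the form $x=f\otimes x_i/\sqrt2$, where $f$ is $e_{y_i}$ minus a distribution on the other classes. Taking $q=f\otimes x^\perp$ gives $|x|_*^2\ge\|f\|^2\nu/2$. We always have $\|f\|^2\ge1$, and $\|f\|^2\ge3/2$ for midpoints.

(c) Put $\bar w=w_0+re$, so that $u_{jk}(\bar w)\ge1+\log KT-\kappa r^2/2$ for $k\ne y_j$. Suppose inductively that $\|w_t-\bar w\|^2\le2r^2$. Then $w_t\in W$, and

$$u_{jk}(w_t)+\langle\nabla u_{jk}(w_t),\bar w-w_t\rangle\ge u_{jk}(\bar w)-\kappa r^2\ge\log KT.$$

At these linearized margins, $\Psi\le1/T$. Convexity of $\Psi$ gives $\langle\nabla\ell_j(w_t),\bar w-w_t\rangle\le1/T-\ell_j(w_t)$. By (6), the squared length of the step is at most $\sum_j\eta_{tj}\ell_j(w_t)$. Hence

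$$\|w_{t+1}-\bar w\|^2+\sum_j\eta_{tj}\ell_j(w_t)\le\|w_t-\bar w\|^2+2/T.$$

As $\gamma\le1$ and $K\ge2$, we have $r^2\ge2$. Summing therefore closes the induction and gives $\sum_{t,j}\eta_{tj}\ell_j(w_t)\le2r^2$. The same argument applies to $v_t$, with sums over $j\ne i$. Since $a_j\le\ell_j$, we get $B\le4r^2$.

For the isolation bound, assume $\nu_0>0$. Given $x\in\operatorname{conv}\mathcal G$, let $x_0$ be the same convex combination with all gradients evaluated at $w_0$. Then $\|x-x_0\|\le3\kappa r$. Let $q$ be the normalized component of $x_0$ orthogonal to the stated span. We have $\langle q,x\rangle\ge\sqrt{\nu_0}-3\kappa r$ and $\omega_j(q)\le3\kappa r$ for $j\ne i$, so $|q|^2\le1+36\kappa^2r^4/c$. The argument for midpoints is identical. ∎

## D TIGHTNESS

Throughout this section $\eta_{tj}=\eta$, labels are absorbed into features, and $\sigma(z)=1/(1+e^{-z})$. A sample with margin $u$ has soft error $\sigma(-u)$.

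### D.1 The Square-Root Law

**Proof of Theorem 5.1.** Fix $\varepsilon\in(0,1)$. Take $x_i=(\sqrt{1-\varepsilon^2},\varepsilon)$ and $N$ copies of $(0,1)$, so that $\lambda\ge1-\varepsilon^2$. Let $w_0=(0,-NA_0)$, $\eta=N^{-2}$ and $T=\lceil2A_0/\eta\rceil$.

The second coordinate $z_t$ of $v_t$ obeys $z_{t+1}=z_t+N\eta\sigma(-z_t)$. The function $z+e^z$ is convex with derivative $1/\sigma(-z)$. Consequently

$$z_t\le N(\eta t-A_0)\le z_t+e^{z_t}.$$

The margin of sample $i$ is $\varepsilon z_t$ at $v_t$, and differs from this by at most $A_t\le\eta t$ at $w_t$. As $N\to\infty$, both soft errors therefore tend to $1$ at times $\eta t<A_0$ and to $0$ at times $\eta t>A_0$, uniformly away from $A_0$. Thus $\mathrm{CSL}\to A_0$ and $V\to0$.

The mean value theorem gives $\ell_i(v_t)-\ell_i(w_t)\le\bar a_{ti}\,\eta t$, so $\limsup\mathrm{Mem}\le A_0^2/2$. Theorem 4.1 gives $\liminf\mathrm{Mem}\ge(1-\varepsilon^2)A_0^2/2$. Take a diagonal sequence with $\varepsilon\to0$.

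For the second sequence, take the single sample $x_i=1$ with $w_0=N$ and $\eta=1/2$. Stop when $A_T$ first reaches $A_0$. Here $\lambda=1$, $\delta_t=A_t$ and $\alpha_t\le e^{-N}$. By (10), as $N\to\infty$,

$$\mathrm{Mem}=\sum_t\eta\log\big(1+a_i(w_t)(e^{A_t}-1)\big)\longrightarrow\int_0^{A_0}(e^s-1)\,ds=e^{A_0}-1-A_0.\qquad∎$$

### D.2 The Last-Iterate Threshold

**Proof of Theorem 5.2.** Theorem 4.4 confines the ratio to $[2\lambda_0-1,1]$. It suffices to approach the left endpoint for each $\lambda_0\in(0,1)$, since larger values of $\lambda_0$ then supply the rest of the interval.

*Construction.* Fix an integer $n\ge3$, a step size $\eta<1/(2n+2)$, and $\varepsilon,s>0$ with $\lambda_0+s^2+\varepsilon^2=1$. Take orthonormal vectors $e_0,e_*,e_1,\dots,e_n$ and a plane $\Pi$ orthogonal to them. In $\Pi$, let $f_j$ be the unit vector at angle $\pi j/n$, and let $h_j\perp f_j$ be a unit vector. For a large integer $N$ and $1\le j\le n$, put

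$$l_j=N^{2(n-j)+2},\qquad\varepsilon_j^2=N/l_j,\qquad t_1=N,\qquad t_{j+1}=2^{l_j}t_j,\qquad T=t_{n+1}.$$

The dataset consists of the target, a clock sample, and $n$ pairs:

$$x_i=\sqrt{\lambda_0}\,e_0+sf_0+\varepsilon e_*,\qquad \tfrac\varepsilon2e_*,\qquad t_j^{-1/2}(e_j\pm\varepsilon_jh_j).$$

All norms are at most $1$, the vector $e_*+\sum_{j\ge1}e_j$ separates the data, and $\lambda\ge\lambda_0$ by Proposition 4.5(b). Asymptotic notation below refers to $N\to\infty$ with the other parameters fixed.

*Step 1: dynamics in the plane.* Let $P_t$ be the $\Pi$-component of $w_t$. Pair $j$ has margins $z_{jt}\pm\zeta_{jt}$, where $z_{jt}=t_j^{-1/2}\langle e_j,w_t\rangle$ and $\zeta_{jt}=t_j^{-1/2}\varepsilon_j\langle h_j,P_t\rangle$. We have

$$z_{j,t+1}-z_{jt}=\frac\eta{t_j}\big[\sigma(-z_{jt}+\zeta_{jt})+\sigma(-z_{jt}-\zeta_{jt})\big]>0.\tag{14}$$

The difference of the two terms in brackets, divided by their sum, is $\sinh\zeta/(\cosh\zeta+e^{-z})$. Hence

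$$P_{t+1}=\Big(I-\sum_jk_{jt}h_jh_j^\top\Big)P_t+\alpha_tsf_0,\qquad k_{jt}=\varepsilon_j^2\chi_{jt}(z_{j,t+1}-z_{jt}),\tag{15}$$

where $\chi=\sinh\zeta/[\zeta(\cosh\zeta+e^{-z})]$, extended continuously at $\zeta=0$. We always have $0<\chi\le1$. Since $z\ge0$, we also have $\chi\ge1/3$ when $|\zeta|\le1$.

Because $\sum_jk_{jt}<1$, the matrices in (15) are contractions, and $\|P_t\|\le A_t$. By telescoping, setting some $k_{jt}$ to zero changes a product of these matrices by at most the sum of the deleted coefficients.

*Step 2: the target acts early.* By (14), $z_{jt}\le1$ for $t\le t_1$, so $\sum_j\sum_{t<t_1}k_{jt}\le n/N$. Therefore

$$\|P_t-sA_tf_0\|\le sA_tn/N\qquad(t\le t_1).\tag{16}$$

For $N\ge n$, this gives $\langle f_0,P_t\rangle\ge0$ in the same range.

The clock's margin $c_t\ge0$ increases by at least $\eta\varepsilon^2\sigma(-c_t)/4$ per step. Hence $e^{c_t}\ge1+\eta\varepsilon^2t/8$. The target's margin is $\lambda_0A_t+s\langle f_0,P_t\rangle+2c_t$. For $t\le t_1$ it follows that $a_i(w_t)\le(1+\eta\varepsilon^2t/8)^{-2}$. Thus $\eta/2\le A_{t_1}\le C_0$, with $C_0$ independent of $N$.

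For $t\ge t_1$, as long as $A_t\le C_0+1$, the same bound on $a_i(w_t)$ holds with an extra factor $e^{C_0+1}$. Its sum over $t\ge N$ is $O(1/N)$. By induction, for large $N$,

$$A=A_{t_1}+O(1/N)\le C_0+1.\tag{17}$$

In particular $|\zeta_{jt}|\le1$ throughout the run.

*Step 3: the pairs act in turn.* The increment in (14) is now $\Theta(e^{-z_{jt}}/t_j)$ and is at most $1$. So $e^{z_{jt}}$ increases by $\Theta(1/t_j)$ per step, and

$$z_{jt}=\log(1+t/t_j)+O(1).$$

Over the window $t_j\le t<t_{j+1}$, this quantity increases by $l_j\log2+O(1)$. Over all other steps it increases by $O(1+\sum_{k>j}l_k)=O(l_j/N^2)$. Thus the coefficients $k_{jt}$ sum to $\Omega(N)$ inside window $j$ and to $O(1/N)$ outside it.

Delete all coefficients outside their own windows, at total cost $O(1/N)$. The product over window $j$ becomes $f_jf_j^\top+\prod_t(1-k_{jt})\,h_jh_j^\top$, which tends to $f_jf_j^\top$. Together with (16), (17) and $f_n=-f_0$, this gives

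$$P_T=sA\,(f_nf_n^\top)\cdots(f_1f_1^\top)f_0+o(1)=-sA\cos^n(\pi/n)\,f_0+o(1).$$

*Step 4: the final gap.* By symmetry, $v_t$ has no component in $\Pi$, and it has none along $e_0$. Hence

$$\mathrm{Gap}=\lambda_0A+s\langle f_0,P_T\rangle+\varepsilon\langle e_*,\delta_T\rangle.$$

Since $\|\delta_T\|\le A$ and $A\ge\eta/2$,

$$\limsup_{N\to\infty}\frac{\mathrm{Gap}}{\mathrm{CSL}}\le\lambda_0-(1-\lambda_0-\varepsilon^2)\cos^n(\pi/n)+\varepsilon.$$

The right side tends to $2\lambda_0-1$ as $n\to\infty$ and $\varepsilon\to0$. ∎

### D.3 The Curvature Budget

**Proof of Theorem 5.3.** Let $N$ be large, $\eta=e^{-N}$ and $\psi(z)=\sqrt{1+z^2}-1$. The weights $(s,z)$ start at the origin. The target is sample $1$, and the margins are

$$u_1=N+\tfrac s2+\eta z-\tfrac12\psi(z),\qquad u_2=\psi(z)-N^2.$$

Both gradients have norm at most $1$ and are $1$-Lipschitz. The test vector $q=(2,0)$ shows that $\lambda\ge1/4$. The leave-one-out run stays at the origin. In the training run, $s_t=A_t/2$ and

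$$z_{t+1}-z_t=\eta\big[(a_2-a_1/2)\psi'(z_t)+\eta a_1\big].$$

Stop at the first $T$ with $A_T\ge1$ or $\eta T\ge100N$.

Until then $|z_t|\le2\eta t=O(N)$, so $a_2\ge3/4$. It follows that $z_t$ is nondecreasing, $z_1\ge e^{-3N}/2$, and $z_{t+1}-z_t\ge\eta\min\{z_t,1\}/6$. If the run lasts long enough, $z_t$ reaches $1$ by time $\eta t=19N$ and reaches $4N$ by time $44N$. From then on $u_1<0$, so $a_1\ge1/2$. The run therefore stops with $1\le A\le2$ and $\eta T\le45N$. In particular $\rho\le A+\eta T\le46N$.

Let $\Delta_t=u_1(w_t)-N$ be the margin difference between the runs. Suppose $\Delta_t>0$, and let $t_0<t$ be the last earlier index with $\Delta_{t_0}\le0$. At indices strictly between $t_0$ and $t$ we have $a_1\le e^{-N}$, so $A_t-A_{t_0}\le\eta+45Ne^{-N}$. Since $\psi(z_t)$ is nondecreasing,

$$\Delta_t\le\tfrac14(A_t-A_{t_0})+\eta(z_t-z_{t_0})=O(Ne^{-N}).$$

Thus $\mathrm{Peak}+\bar\eta\le e^{-N/2}\le e^{-\rho/100}$ for large $N$. Finally, Theorem 4.3 forces $\rho\to\infty$ as $N\to\infty$. ∎
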